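# Backward Stability of the Spectral Condition under Width–Depth Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral conditions for maximal update parameterization (μP) bound weight updates so that features remain stable in wide and deep residual networks. Feature stability permits any residual multiplier $\alpha$ between $1/L$ and $1/\sqrt L$. The choice $1/L$ for multi-layer blocks is usually justified by an additional maximality requirement. We ask whether the same update bounds keep *gradients* stable. For Gaussian-initialized ReLU networks of width $n$ and depth $L$ with $k\ge2$ matrices per block, we prove that they do if and only if $\alpha=O(1/L)$. When $\alpha L\to\infty$ and $n\gg\log^4L$, the worst-case gradient amplification is $\exp\Theta(\min\{\sqrt n,(\alpha L)^{1/3}\})$. An update that leaves the entire residual stream of a given input unchanged already attains this order. For $k=2$, we determine the leading constant through a random knapsack problem. The worst case also separates optimizers. At $\alpha=1/\sqrt L$ and large width, one Muon step on a suitable batch produces amplification $\exp\Theta(L^{1/6})$, whereas no batch makes AdamW, Lion or Sophia exceed $\exp O(\log^2L)$.

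## 1 Introduction

Scaling a residual network in both width and depth requires rules for its residual multiplier and learning rates. Depth-μP uses the multiplier $1/\sqrt L$ [3, 4], while CompleteP uses $1/L$ [5]. Zheng et al. [1] recently placed both rules in one framework by extending the spectral condition of [2] to growing depth. Their condition involves only the norms of weights and updates, so it can be stated before an optimizer is chosen.

That framework is built on the forward pass, where every multiplier from $1/L$ to $1/\sqrt L$ passes the stability test. For multi-layer blocks, $1/L$ is then selected by a further principle: maximal second-order updates [1], non-lazy learning [5, 6], or maximal balance [7]. However, the next training step also needs a stable backward pass. Elementary norm inequalities bound its amplification by $\exp O(\alpha L)$. This shows that $1/L$ suffices, but ignores the cancellations that random initialization provides.

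We determine the true worst case. Our contributions are as follows.

First, for every fixed $k\ge2$, we prove that $\alpha=O(1/L)$ is necessary and sufficient for optimizer-independent backward stability of ReLU blocks. Thus the multiplier recommended in [1] is forced by stability alone. Checking residual-stream features cannot rule out the instability at larger multipliers.

Second, for $k=2$, we compute the worst-case exponent to leading order. An update may depend on all $L$ blocks at once, yet it gains asymptotically nothing over solving one knapsack problem per block.

Finally, we show that Muon attains this worst case in a single step, while optimizers with entrywise bounded steps stay far below it. Optimizers that obey the same spectral bound can therefore have very different worst-case behavior.

## 2 Preliminaries

This section fixes notation and recalls the spectral condition. Appendix A discusses related work and the sources of our techniques.

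### 2.1 Mathematical Notations and Properties

We write $|x|$ for the Euclidean norm, $\hat x=x/|x|$, $\phi(x)=\max\{x,0\}$ and $\Lambda=\log L$. The spectral norm $\|A\|$ equals the RMS operator norm of [1] for square matrices. "With high probability" (w.h.p.) means with probability tending to one. Besides standard Chernoff and covering bounds, we use two facts.

- **Gaussian matrices** [19]. If $W\in\mathbb R^{n\times n}$ has i.i.d. $\mathcal N(0,1/n)$ entries, then $\Pr[\|W\|>3]\le2e^{-cn}$.
- **Self-bounding functions** [20, Theorem 6.12]. Let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$-th one. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $\log\mathbb Ee^{uZ}\le(e^u-1)\mathbb EZ$.

### 2.2 Spectral Condition under Width–Depth Scaling

Suppose the hidden matrices have norm $\Theta(1)$ at initialization. The derivation in [1] first gives a preliminary initial condition and a first-order update condition:
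$$\alpha=O(1/\sqrt L),\qquad \alpha\|\Delta W_l^{(j)}\|=\Theta(1/L).\tag{1}$$
For $k\ge2$, it then requires the second-order update term to be maximal, which gives $\alpha=\Theta(1/L)$.

**Limitation of the forward analysis.** ReLU is Lipschitz, but its derivative is discontinuous. A small update can therefore change gradients much more than it changes features. This leads to our question: *for which multipliers does (1) control the backward pass, and by how much does it fail otherwise?*

## 3 Backward Stability under Width–Depth Scaling

### 3.1 Problem Setup

Fix $k\ge2$ and $\rho>0$. We study the network
$$h_l=h_{l-1}+\alpha\,W_l^{(k)}\phi\big(W_l^{(k-1)}\cdots\phi(W_l^{(1)}h_{l-1})\big),\qquad l\in[L],$$
whose $n\times n$ matrices are initialized with i.i.d. $\mathcal N(0,1/n)$ entries. For $k=2$ we write $V_l=W_l^{(1)}$ and $U_l=W_l^{(2)}$. Throughout,
$$L\to\infty,\qquad n/\Lambda\to\infty,\qquad \rho/L\le\alpha=O(1/\sqrt L),\qquad \delta:=\frac{\rho}{\alpha L}\le1.$$
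Constants $c,C>0$ depend only on $k$, $\rho$ and the bound on $\alpha\sqrt L$.

An update is **admissible** if $\|\Delta W_l^{(j)}\|\le\delta$ for all $l,j$. This is the upper bound in (1). For $1\le r\le\sqrt n$, it is **$r$-admissible** if, in addition, every row of every $\Delta W_l^{(1)}$ has norm at most $r\delta/\sqrt n$. The extra constraint is vacuous at $r=\sqrt n$. Updates may depend arbitrarily on the initialization.

From now on, $W$ denotes initial weights and $h_l$ denotes features of the *updated* network. Let $J_l=\partial h_l/\partial h_{l-1}$, with $\phi'(0)=0$. The **worst-case amplification** is
$$G_r=\sup\ \|J_t\cdots J_{s+1}\|,\qquad G=G_{\sqrt n},$$
where the supremum is over $r$-admissible updates, inputs $h_0\ne0$ and $0\le s<t\le L$.

### 3.2 Worst-Case Scaling Law

Let $z_1,\dots,z_n$ be standard Gaussians, and let each of $w_1,\dots,w_n$ be a product of two standard Gaussians, with all variables independent. Define
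$$Q=\max\Big\{\sum_{i\in S}w_i:\ S\subseteq[n],\ \sum_{i\in S}z_i^2\le n\delta^2,\ \max_{i\in S}|z_i|\le r\delta\Big\},\qquad \kappa=\frac{\mathbb EQ}{n}.\tag{2}$$
Here $z_i^2$ is the cost of flipping the $i$-th ReLU gate of a block, and $w_i$ is the resulting gain.

**Theorem 3.1 (Two-layer blocks).** *Let $k=2$ and $\epsilon>0$. Then $\alpha L\kappa=\Theta(\min\{r,(\alpha L)^{1/3}\})$, and w.h.p.*
$$(1-\epsilon)\alpha L\kappa-C\ \le\ \log G_r\ \le\ (1+\epsilon)\alpha L\kappa+C_\epsilon\big(1+\alpha\sqrt L\,\Lambda^2\big).$$
*In particular, suppose $r=\sqrt n$, $\alpha L\to\infty$ and $n\gg\Lambda^4$. Then $\log G/(\alpha L\kappa)\to1$ in probability, and*
$$\alpha L\kappa\sim\begin{cases}c_{\rm w}\,\rho^{2/3}(\alpha L)^{1/3},& n\gg(\alpha L)^{2/3},\\[2pt] c_{\rm d}\,\rho\sqrt n,& n\ll(\alpha L)^{2/3},\end{cases}$$
*where $c_{\rm w}=(12\,\Gamma(5/4)^4)^{1/3}/\pi\approx0.639$ and $c_{\rm d}=\sqrt2\,\pi^{-3/2}\approx0.254$.*

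**Theorem 3.2 (Any fixed $k\ge2$).** *Let $K=\min\{\sqrt n,(\alpha L)^{1/3}\}$. Then w.h.p.*
$$cK-C\le\log G\le C\big(K+\alpha\sqrt L\,\Lambda^2\big).$$
*For any fixed input $h_0\neq0$, the lower bound is attained w.h.p. by an admissible update that leaves $h_1,\dots,h_L$ exactly unchanged. Moreover, $G$ is bounded in probability if and only if $\alpha=O(1/L)$.*

The exponent $1/3$ has a simple origin. Flipping the fraction $u$ of gates closest to their thresholds costs about $u^3$ in squared norm. A budget $\delta^2$ thus buys a fraction $\delta^{2/3}\gg\delta$. Well-chosen flips add coherently across blocks, and $\alpha L\delta^{2/3}=\rho^{2/3}(\alpha L)^{1/3}$.

> **Takeaway 1.** For multi-layer ReLU blocks, the first-order spectral condition controls gradients exactly when $\alpha=O(1/L)$. At the Depth-μP multiplier and $n\ge L^{1/3}$, the worst-case amplification is $\exp\Theta(L^{1/6})$.

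### 3.3 Theoretical Derivation

Let $\mathcal F_l$ be generated by the initial weights of the first $l$ blocks. Let $\mathcal E_l$ be the event that all initial matrices of block $l$ have norm at most 3. Then $\mathcal E=\bigcap_l\mathcal E_l$ holds w.h.p.

The Jacobian of the initial branch at an input $x$ is
$$X_l(x)=W_l^{(k)}D^{(k-1)}W_l^{(k-1)}\cdots D^{(1)}W_l^{(1)},$$
where the diagonal matrices $D^{(j)}$ hold the gates. Let $\widetilde X_l$ be the same product of initial matrices, but with the gates of the updated network. Since $\alpha\delta=\rho/L$, on $\mathcal E$ we have
$$J_l=I+\alpha\widetilde X_l+O(1/L),\qquad \|J_l-I\|\le4^k\alpha,\qquad J_lh_{l-1}=h_l.\tag{3}$$
The last identity follows from homogeneity. If a vector that we normalize is zero, its direction may be chosen arbitrarily.

#### 3.3.1 One-Block Problem

Put $p=\min\{r\delta,\delta^{2/3}\}$, and note that $p\ge\delta\ge c/\sqrt L$. Appendix B proves the following.

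**Lemma 3.3.**

(a) *We have $cp\le\kappa\le Cp$ and $\mathbb EQ^2\le C(np+n^2p^2)$.*

(b) *Let $0<\epsilon<1/2$, and let $Q^+$ be (2) with $\delta$ replaced by $(1+\epsilon)\delta$. There is $\lambda=\lambda(\epsilon)>0$ such that $\log\mathbb Ee^{\lambda Q^+}\le\lambda n(\kappa+C\epsilon p)$.*

(c) *Let $r=\sqrt n$ and $\delta\to0$. If $n\delta^{2/3}\to\infty$, then $\kappa\sim c_{\rm w}\delta^{2/3}$. If $n\delta^{2/3}\to0$, then $\kappa\sim c_{\rm d}\delta\sqrt n$.*

#### 3.3.2 Lower Bound

Fix $h_0\ne0$ and a unit vector $v_0\perp h_0$. We choose the update one block at a time. Let $P_l$ be the projection onto $h_l^\perp$, and let $v_l$ be the direction of $P_lJ_lv_{l-1}$.

By (3), $P_lJ_l=P_lJ_lP_{l-1}$. Hence
$$|P_LJ_L\cdots J_1v_0|=\prod_l|P_lJ_lv_{l-1}|.$$
For $v=v_{l-1}$, both $\langle v,\hat h_l\rangle$ and $\langle\hat h_l,J_lv\rangle$ are $O(\alpha)$ on $\mathcal E$. Thus $|P_lJ_lv|\ge v^\top P_lJ_lv\ge v^\top J_lv-C\alpha^2$. Taking logarithms and using $\alpha^2L=O(1)$ gives
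$$\log|P_LJ_L\cdots J_1v_0|\ge\alpha\sum_{l=1}^Lv_{l-1}^\top\widetilde X_lv_{l-1}-C.\tag{4}$$

Now let $k=2$, $x=\hat h_{l-1}$ and $v=v_{l-1}$. Since $v\perp x$, the vectors
$$z=\sqrt n\,V_lx,\qquad b=\sqrt n\,V_lv,\qquad a=\sqrt n\,U_l^\top v$$
are independent standard Gaussians given $\mathcal F_{l-1}$. Solve (2) with $w_i=-a_ib_i\operatorname{sgn}z_i$, and let $S$ and $Q_l$ be the optimal set and value. The constraints are almost surely strict at $S$. Hence, for some $\theta>1$, the update
$$\Delta V_l=-\theta\,n^{-1/2}z_S\,x^\top\tag{5}$$
is $r$-admissible, where $z_S$ keeps the coordinates of $z$ in $S$. It flips exactly the gates in $S$. We let $\Delta U_l$ be any $\mathcal F_l$-measurable matrix of norm at most $\delta$. Then
$$v^\top\widetilde X_lv=Y_l+Q_l/n,\qquad Y_l=v^\top X_l(x)v.$$

The $Y_l$ are martingale differences with variance at most $1/n$, so $\alpha\sum_lY_l\to0$ in probability. The $Q_l$ are i.i.d. copies of $Q$. Since $Lnp\to\infty$, Lemma 3.3(a) and Chebyshev's inequality give $\sum_lQ_l\ge(1-\epsilon)Ln\kappa$ w.h.p. Substituting into (4) proves the lower bound of Theorem 3.1.

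**Loss gradients.** The same amplification can be realized by the gradient of a loss $\mathcal L$. Suppose $\mathcal L$ has gradient $q\ne0$ in the output $W_{\rm out}h_L$. Add $\pm\|W_{\rm out}\|\hat qv_L^\top$ to $W_{\rm out}$, which is the update size prescribed in [1]. The output is unchanged, because $v_L\perp h_L$. For one of the two signs, the triangle inequality gives
$$|\nabla_{h_0}\mathcal L|\ge\tfrac12|P_LJ_L\cdots J_1v_0|\,|\nabla_{h_L}\mathcal L|.$$

#### 3.3.3 Upper Bound

An arbitrary update makes $h_{l-1}$ depend on block $l$, so the martingale argument above no longer applies. Appendix C handles this by approximating the trajectory, at every dyadic scale, by runs of the initial network. Put $m_*=c_*/(\alpha^2\Lambda+1/L)$ for a small constant $c_*$.

**Proposition 3.4.** *Let $k=2$, $0<\epsilon<1/2$ and $\bar\kappa=\kappa+C\epsilon p$. W.h.p., for all $r$-admissible updates, all inputs, and all intervals $B$ whose length $m\le m_*$ is a power of two,*
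$$\Big\|\sum_{l\in B}\widetilde X_l\Big\|\le m\Big(\bar\kappa+C\delta+C_\epsilon\frac{\Lambda^{3/2}}{\sqrt L}\Big)+C_\epsilon\sqrt{m\Lambda}.$$

We now pass from sums to products. By (3), such intervals satisfy $\|\sum_B(J_l-I)\|\le f(m):=\nu m+\sigma\sqrt m$, where
$$\sigma=C_\epsilon\alpha\sqrt\Lambda,\qquad \nu=\alpha\bar\kappa+C'_\epsilon\big(1/L+\alpha\Lambda^2/\sqrt L\big).$$
Take $C_\epsilon'$ large enough that $4\sigma^2\log_2L\le\epsilon\nu$ and $\nu\ge1/m_*$. Since $\nu\to0$, there is a largest power of two $M$ with $4\nu M\le\epsilon$, and $M\le m_*$.

Let $e(m)$ be the maximum of $\|\prod_BJ_l-I-\sum_B(J_l-I)\|$ over intervals of length $m$. Splitting an interval in half gives
$$e(1)=0,\qquad e(2m)\le2e(m)+(f(m)+e(m))^2.$$
Whenever $e(m)\le f(m)$, this yields
$$\frac{e(2m)}{2m}\le \frac{e(m)}m+4\nu^2m+4\sigma^2.$$
By induction, for every power of two $m\le M$,
$$e(m)\le m(4\nu^2m+4\sigma^2\log_2m)\le2\epsilon\nu m\le f(m).$$

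Since $M>\epsilon/(8\nu)$, we also have $\sigma\sqrt M\le\nu M\sqrt{2/\log_2L}\le\epsilon\nu M$ for large $L$. Every product of length $M$ therefore has norm at most $1+(1+3\epsilon)\nu M$.

Split an arbitrary interval into pieces of length $M$ and a remainder written in binary. The remainder contributes at most $\sum_{2^j<M}2f(2^j)\le C$ to the logarithm. Hence
$$\log G_r\le(1+3\epsilon)\nu L+C.$$
Using $p\le C\kappa$ and rescaling $\epsilon$ gives the upper bound of Theorem 3.1. The remaining claims follow from Lemma 3.3, because $\alpha\sqrt L\Lambda^2=o(K)$ when $n\gg\Lambda^4$. ∎

#### 3.3.4 Extension to Any Fixed $k>2$

Appendix D extends Proposition 3.4 to every fixed $k$, with $r=\sqrt n$ and $\bar\kappa=Cp$. The product argument above then gives the upper bound of Theorem 3.2. The same appendix proves the lower bound, using the second matrix to cancel the forward effect of (5).

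For the final claim, if $\alpha L$ is unbounded, then $K\to\infty$ along a subsequence. If $\alpha L$ is bounded, then (3) gives $G\le e^{4^k\alpha L}$ on $\mathcal E$.

## 4 Consequences for Optimizers

We take $k=2$ and no weight decay. The hidden learning rates that implement (1) are $\Theta(1/(\alpha L))$ for Muon and $\Theta(1/(n\alpha L))$ for AdamW, Lion and Sophia. At the two endpoints of $\alpha$, these are the rules tabulated in [1].

### 4.1 Worst Case for Muon

As in [1], a Muon step is $\Delta W=-\delta\operatorname{polar}(\nabla_W\mathcal L)$, where $\operatorname{polar}$ replaces each nonzero singular value by one. We train the residual stack, viewed as a map on $\mathbb R^n$, with the loss $\mathcal L=\frac12\sum_s|h_L(x_s)-y_s|^2$.

**Theorem 4.1.** *Fix $h_0\ne0$ and $\epsilon>0$, and let $r=\sqrt n$. W.h.p. there is a batch of at most $2n^2L$ examples, with unit inputs and arbitrarily small residuals, such that after one Muon step*
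$$\log\|\partial h_L/\partial h_0\|\ge(1-\epsilon)\alpha L\kappa-C.$$

Every Muon step is admissible, so Theorem 3.1 supplies the matching upper bound. The proof uses the following lemma, proved in Appendix E.

**Lemma 4.2.** *W.h.p., every family $(M_l,N_l)_{l\le L}$ satisfying $(M_lV_l^\top)_{ii}=(U_l^\top N_l)_{ii}$ for all $l,i$ equals $(\nabla_{V_l}\mathcal L,\nabla_{U_l}\mathcal L)_{l\le L}$ at initialization, for some batch of at most $2n^2L$ unit inputs.*

*Proof of Theorem 4.1.* Run the construction of Section 3.3.2. At block $l$, set
$$M_l=z_Sx^\top,\qquad N_l=U_l^{-\top}\operatorname{diag}(M_lV_l^\top),$$
where $\operatorname{diag}$ keeps the diagonal part. Take $\Delta V_l=-\delta\operatorname{polar}(M_l)$ and $\Delta U_l=-\delta\operatorname{polar}(N_l)$.

If $S\ne\emptyset$, the first update is (5) with $\theta=\sqrt n\delta/|z_S|>1$. If $S=\emptyset$, both updates vanish. The second update is $\mathcal F_l$-measurable with norm at most $\delta$. Hence the lower bound of Section 3.3.2 applies.

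By Lemma 4.2, a single batch produces all these gradients. Multiplying its residuals by a common positive constant does not change the Muon step. ∎

### 4.2 Worst Case for AdamW, Lion and Sophia

**Corollary 4.3.** *Fix the number of steps and the momentum parameters in $(0,1)$. W.h.p., for all data and all losses, training with AdamW, Lion or Sophia at the learning rate above gives*
$$\log\|J_t\cdots J_{s+1}\|=O\big(1+\alpha\sqrt L\,\Lambda^2\big)$$
*for all inputs and all $s<t$.*

*Proof.* A step of Lion or Sophia changes each entry by at most the learning rate. By Cauchy–Schwarz, the same holds for AdamW up to a constant depending on its momenta and the number of steps. So, for a suitable constant $\rho$, every entry of the total update is at most $\delta/n$ in absolute value. Such an update is 1-admissible, and Theorem 3.1 applies with $r=1$. If $\alpha<\rho/L$, the claim follows directly from $\|J_l-I\|=O(1/L)$. ∎

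**Table 1: Worst-case logarithm of the amplification after one step, for $n\ge L^{1/3}$.**

| Multiplier | Muon | AdamW, Lion, Sophia |
|---|---|---|
| $1/L$ (CompleteP) | $O(1)$ | $O(1)$ |
| $L^{-a}$, $\ 1/2<a<1$ | $\Theta(L^{(1-a)/3})$ | $O(1)$ |
| $1/\sqrt L$ (Depth-μP) | $\Theta(L^{1/6})$ | $O(\log^2L)$ |

In the middle row, $L/m_*$ is bounded. Lemma C.1 then shows that *every* admissible update keeps $|h_l|=\Theta(|h_0|)$, even though the gradients can diverge.

> **Takeaway 2.** Above the $1/L$ scale, worst-case backward stability depends on how strongly an optimizer can concentrate its update on a few neurons. Muon can concentrate it fully, while entrywise bounded optimizers cannot.

## 5 Conclusion

We determined how far the first-order spectral condition controls gradients in deep ReLU residual networks. The answer makes the $1/L$ multiplier a stability requirement for multi-layer blocks. It also gives the leading-order cost of exceeding that scale when $k=2$, and shows that Muon can incur this cost.

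**Limitations and Discussion.** These are worst-case results, and we report no experiments. The batch in Theorem 4.1 is large and depends on the initialization, so it does not conflict with scaling limits taken at fixed data. The growth is slow: at $L=256$, $\alpha=1/16$ and $\rho=1$, the leading term of $\log G$ is about 1.6, which our additive error terms do not resolve. The mechanism needs a trained matrix feeding a nonsmooth activation. We make no claim about smooth activations, attention or normalization layers. We also do not know whether the $O(\log^2L)$ entry of Table 1 can be replaced by $O(1)$.

## Appendix A: Additional Related Work

**Bounds from norms alone.** Wong et al. [8] prove that $1/L$ scaling suffices for depth-independent Lipschitz and smoothness constants with smooth branches. They leave larger multipliers to future work. Chickering et al. [9] obtain $1/L$ by keeping accumulated norm bounds finite, and Gu et al. [10] certify backward stability by multiplying blockwise bounds. In our setting, such arguments give $\log G=O(\alpha L)$. They give no lower bound near a random initialization.

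**Bounds using random initialization.** Zhang et al. [11] prove forward and backward stability for $\alpha=O(1/\sqrt L)$ at and near initialization. Their blocks have one matrix, and the ReLU follows the skip connection. Zhang and Hayou [12] treat trained linear residual networks, which have no gates. The upper bound $O(\delta^{2/3})$ on the fraction of flipped gates is known from Allen-Zhu, Li and Song [13]. Our contribution is the sharp cumulative effect of these flips over depth, uniformly over updates.

**Techniques.** Our comparison with restarted flows is inspired by path-by-path arguments for stochastic differential equations [14]. Section 3.3.3 is a dyadic sewing argument, a technique applied to residual networks in [15]. Appendix D uses the Gaussian conditioning familiar from Tensor Programs. Lemma 4.2 adapts the analysis of activation boundaries in work on identifiability and functional dimension [16–18], and its constraint is the balancedness identity of [21]. Crafting data to match a target gradient is an idea from data poisoning [22].

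## Appendix B: Proof of Lemma 3.3

Let $Q[\omega]$ denote the optimum in (2) with the $w_i$ replaced by i.i.d. values $\omega_i\ge0$ that are independent of $z$. For every $s>0$,
$$Q[\omega]\le\frac{n\delta^2}{s^2}+\sum_i\Big(\omega_i-\frac{z_i^2}{s^2}\Big)_+,\qquad Q[\omega]\le\sum_i\omega_i\mathbf 1\{|z_i|\le r\delta\}.\tag{6}$$
Use $\Pr[|z_i|\le u]\le u$ and $e^x-1\le xe^x$, and optimize over $s$. This gives
$$\log\mathbb Ee^{\lambda Q[\omega]}\le\lambda n\min\Big\{2\delta^{2/3}\big(\mathbb E\,\omega^{3/2}e^{\lambda\omega}\big)^{2/3},\ r\delta\,\mathbb E\,\omega e^{\lambda\omega}\Big\}.\tag{7}$$

**Part (a).** We have $\mathbb Ee^{\lambda|w|}<\infty$ for $\lambda<1$. So (7) gives $\log\mathbb Ee^{\lambda Q}\le C\lambda np$ for $\lambda\le1/2$. Taking $\lambda=\min\{1/2,1/(np)\}$ yields both upper bounds.

For the lower bound, let $N$ count the indices with $|z_i|\le p$ and $w_i\ge1$. Then $N\sim\mathrm{Bin}(n,q)$ with $cp\le q\le p/2$. Any $M=\lfloor n\delta^2/p^2\rfloor$ of these indices form a feasible set. Since $n\delta^2/p^2\ge\max\{1,np\}$, we have $M\ge\max\{1,np/2\}$. Therefore
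$$\mathbb EQ\ge\mathbb E\min\{N,M\}\ge\mathbb E\Big[N-\frac{N(N-1)}{2M}\Big]\ge\frac{nq}2.$$

**Part (b).** We first show that $\mathbb EQ^+\le(1+\epsilon)\mathbb EQ$. The value $Q^+$ is (2) evaluated at $z_i/(1+\epsilon)$. Keep each item independently with probability $1/(1+\epsilon)$. The optimal set retains this fraction of its value in expectation.

Let $\varphi$ be the standard Gaussian density. Replace each deleted item by a fresh one whose $z$-coordinate has density proportional to $\varphi(z)-\varphi((1+\epsilon)z)\ge0$. The resulting instance has exactly the law in (2), which proves the claim.

Next, for $H>0$, split the values as $w_+=\min\{w_+,H\}+(w-H)_+$. Then $Q^+\le Q_1+Q_2$, where $Q_1,Q_2$ are the two corresponding optima. By (7), we can choose $H=H(\epsilon)$ so that
$$\log\mathbb Ee^{2\lambda Q_2}\le2\epsilon\lambda np\qquad\text{for all }\lambda\le1/4.$$
The variable $Q_1/H$ is self-bounding, since deleting an item loses at most its value, and loses nothing outside an optimal set. Hence, for small $\lambda=\lambda(\epsilon)$,
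$$\log\mathbb Ee^{2\lambda Q_1}\le\frac{e^{2\lambda H}-1}{H}\,\mathbb EQ^+\le2\lambda(1+\epsilon)^2n\kappa.$$
Cauchy–Schwarz completes the proof.

**Part (c).** Put $A=\sqrt{2/\pi}\,\mathbb Ew_+^{3/2}=2\Gamma(5/4)^2\pi^{-3/2}$. The density of $|z_i|$ is at most $\sqrt{2/\pi}$, so (6) gives $\kappa\le\delta^2/s^2+2As/3$. At $s_*=(3\delta^2/A)^{1/3}$, this equals $As_*=c_{\rm w}\delta^{2/3}$.

Suppose $n\delta^{2/3}\to\infty$. Take $s=(1-\epsilon)s_*$ and $S=\{i:z_i^2<s^2w_i\}$.

- The cost of $S$ has mean $\sim nAs^3/3=(1-\epsilon)^3n\delta^2$ and variance $O(ns^5)$.
- The value of $S$ has mean $\sim nAs$ and variance $O(ns)$.

Since $ns\to\infty$, both concentrate. Thus $S$ is feasible w.h.p. and $\kappa\ge(1-\epsilon-o(1))As_*$. Letting $\epsilon\to0$ gives the first asymptotic.

Now suppose $n\delta^{2/3}\to0$, and put $u=\delta\sqrt n$, so that $nu\to0$. By (6),
$$\kappa\le\mathbb Ew_+\Pr[|z_1|\le u]\sim c_{\rm d}u.$$
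Selecting $i$ when $w_i>0$ and it is the only index with $|z_i|\le u$ attains this bound up to a factor $(1-u)^{n-1}\to1$. ∎

## Appendix C: Proof of Proposition 3.4

Sections C.1 and C.2 hold for every fixed $k$. We repeatedly use the following consequence of Markov's inequality and a union bound.

**(U)** Consider at most $L^{Cn}$ sums $\sum_{l\in B}T_l$ of adapted variables. Suppose each has deterministic $\lambda>0$ and $\psi\ge0$ with $\mathbb E[\mathbf 1_{\mathcal E_l}e^{\lambda nT_l}\mid\mathcal F_{l-1}]\le e^{n\psi}$. Then w.h.p. all of them satisfy
$$\sum_{l\in B}T_l\le(|B|\psi+C'\Lambda)/\lambda.$$

### C.1 Tracking the Forward Pass

Let $\Phi_{u,t}$ be the map computed by the initial blocks $u+1,\dots,t$. Let $\mathcal N$ be a $1/L$-net of the ball of radius 4 that contains 0 and has at most $L^{Cn}$ points.

**Lemma C.1.** *W.h.p. the following holds for every admissible update, every input and every $s$. Rescale the trajectory so that $|h_s|=1$, and let $y_u\in\mathcal N$ be nearest to $h_u$. Then, for $s\le u\le t\le s+m_*$,*
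$$\tfrac14\le|h_t|\le3,\qquad |h_t-\Phi_{u,t}(y_u)|\le C(t-u+1)/L.$$

*Proof.* Fix $u$ and $y,y'\in\mathcal N$. Let $d_t$ be either $\Phi_{u,t}(y)-\Phi_{u-1,t}(y')$ or $\Phi_{u,t}(y)$. Then $d_t=d_{t-1}+\alpha W_t^{(k)}q_t$, where $q_t$ is independent of $W_t^{(k)}$. Moreover, $|q_t|\le3^{k-1}|d_{t-1}|$ when the other matrices of the block have norm at most 3.

If $d_u\ne0$, then on $\mathcal E$,
$$\log\frac{|d_t|}{|d_{t-1}|}=\alpha T_t+O(\alpha^2),\qquad T_t=\frac{\hat d_{t-1}^\top W_t^{(k)}q_t}{|d_{t-1}|}.$$
Integrating over $W_t^{(k)}$ shows that (U) applies to $\pm T_t$ with $\psi=C\lambda^2$. Hence
$$\big|\log(|d_t|/|d_u|)\big|\le C\alpha\sqrt{m_*\Lambda}+C\alpha^2m_*.$$
For small $c_*$, this gives
$$|d_u|/2\le|d_t|\le2|d_u|,\qquad u\le t\le u+m_*.\tag{8}$$

Now argue by induction on $t$. If the earlier features have norm at most 3, then $|h_t|\le4$ by (3). Admissibility gives $|y_i-\Phi_{i-1,i}(y_{i-1})|\le C/L$ for $s<i\le t$. Apply (8) to each term of
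$$y_t-\Phi_{u,t}(y_u)=\sum_{i=u+1}^t\big[\Phi_{i,t}(y_i)-\Phi_{i-1,t}(y_{i-1})\big].$$
This proves the second claim at time $t$. Taking $u=s$ and applying (8) to $\Phi_{s,t}(y_s)$ proves the first, since $m_*/L\le c_*$. ∎

Let $B=(s,s+m]$ with $m=2^q\le m_*$. For $0\le j\le q$, cut $B$ into consecutive *level-$j$ pieces* of length $2^j$. If $l$ lies in the piece $(u,u+2^j]$, let $\xi_l^j$ be the direction of $\Phi_{u,l-1}(y_u)$. Lemma C.1 gives
$$|\xi_l^j-\hat h_{l-1}|\le C2^j/L,\qquad |\xi_l^j-\xi_l^{j+1}|\le\theta_j:=C_12^j/L.\tag{9}$$

Put $j_0=\min\{q,\lfloor\log_2\sqrt L\rfloor\}$ and $\xi_l=\xi_l^{j_0}$. There are at most $1+2m/\sqrt L$ pieces at level $j_0$. Up to an error $Cm/L$, it suffices to bound $\sum_Bg^\top\widetilde X_lv$ when $g,v$ are directions of points in $\mathcal N$.

Each sum below is specified by $g$, $v$, at most two further net points, and a bounded number of layer indices. There are thus at most $L^{Cn}$ such sums. Once these choices are fixed, $\xi_l^j$ and $\xi_l^{j+1}$ are $\mathcal F_{l-1}$-measurable. When applying (U), we set a summand to zero if the predictable bound $|\xi_l^j-\xi_l^{j+1}|\le\theta_j$ fails. By (9), this does not affect actual trajectories.

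### C.2 Sums with the Initial Gates

For one initial block and a unit input $x$, write
$$x^{(0)}=x,\qquad z^{(i)}=W^{(i)}x^{(i-1)},\qquad x^{(i)}=\phi(z^{(i)}).$$
Let $\mathcal H$ be the event that, for all $1\le i<k$, we have $|x^{(i)}|\ge2^{-i}$ and at least $n/3$ gates of layer $i$ are open. Chernoff bounds give $\Pr[\mathcal H^c]\le Ce^{-cn}$.

**Lemma C.2.** *Let $g,v,x,x'$ be unit vectors with $|x-x'|\le\theta$, where $\theta\ge1/L$. Then*
$$\mathbb E\,\mathbf 1_{\mathcal E_l}e^{\lambda n\,g^\top X_l(x)v}\le e^{C\lambda^2n}\qquad(\lambda>0),$$
$$\mathbb E\,\mathbf 1_{\mathcal E_l}e^{\lambda n\,g^\top(X_l(x)-X_l(x'))v}\le e^{C\lambda^2n\theta}\qquad(0<\lambda\le c).$$

*Proof.* Write $X_l(x)v=W^{(k)}u^{(k-1)}$, where $u^{(0)}=v$ and $u^{(i)}=D^{(i)}W^{(i)}u^{(i-1)}$. Use primes for the input $x'$. Let $\mathcal E'$ be the event that the first $k-1$ matrices have norm at most 3. Integrating over $W^{(k)}$ proves the first bound. It also bounds the second expectation by
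$$\mathbb E\,\mathbf 1_{\mathcal E'}\exp\big(\lambda^2n|u^{(k-1)}-u'^{(k-1)}|^2/2\big).$$
On $\mathcal E'$, telescoping gives
$$|u^{(k-1)}-u'^{(k-1)}|^2\le C\sum_iT_i,\qquad T_i=|(D^{(i)}-D'^{(i)})W^{(i)}u^{(i-1)}|^2.$$
By Hölder's inequality, it suffices to show that $\mathbb E\,\mathbf 1_{\mathcal E'}e^{\mu nT_i}\le e^{C\mu n\theta}$ for small $\mu$.

Condition on the first $i-1$ matrices, assuming their norms are at most 3. Let $\pi_i$ be the probability that a Gaussian row gives different gates to $x^{(i-1)}$ and $x'^{(i-1)}$. Project the row onto a three-dimensional space containing these two vectors and $u^{(i-1)}$. The gates depend only on the direction of this projection, which is independent of its length. The conditional expectation is therefore at most $(1+C\mu\pi_i)^n$.

If $|x^{(i-1)}|\ge2^{-k}$, then $\pi_i\le C\theta$. The remaining case has probability at most $Ce^{-cn}$. Since $n\gg\Lambda$ and $\theta\ge1/L$,
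$$\mathbb E\,\mathbf 1_{\mathcal E'}e^{\mu nT_i}\le e^{C\mu n\theta}+Ce^{-cn}(e^{C\mu n}-1)\le e^{C'\mu n\theta}.\qquad∎$$

By Lemma C.2 and (U), $\sum_Bg^\top X_l(\xi_l^q)v\le C\sqrt{m\Lambda}$. On each level-$j$ piece, the sum of $g^\top(X_l(\xi_l^j)-X_l(\xi_l^{j+1}))v$ is at most $C(2^j\sqrt{\Lambda/L}+\Lambda)$. Adding over all pieces and $j_0\le j<q$ yields
$$\sum_Bg^\top X_l(\xi_l)v\le C\sqrt{m\Lambda}+Cm\Lambda^{3/2}/\sqrt L.\tag{10}$$

### C.3 Gain from Flipped Gates

Let $k=2$. The normalized preactivation of the updated block is $z_l+d_l+e_l$, where
$$z_l=\sqrt nV_l\xi_l,\qquad d_l=\sqrt nV_l(\hat h_{l-1}-\xi_l),\qquad e_l=\sqrt n\,\Delta V_l\hat h_{l-1}.$$
By $r$-admissibility, $|e_l|^2\le n\delta^2$ and $|e_{l,i}|\le r\delta$.

Put $a_l=\sqrt nU_l^\top g$ and $b_l=\sqrt nV_lv$. Then $n\,g^\top(\widetilde X_l-X_l(\xi_l))v$ is the sum of $-a_{l,i}b_{l,i}\operatorname{sgn}z_{l,i}$ over the flipped gates. Each flipped gate satisfies $|z_{l,i}|\le|d_{l,i}|+|e_{l,i}|$.

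**Few coordinates of $d_l$ are large.** Let $\tau=2C_1\sqrt{\Lambda/L}$ and $\eta=\Lambda\tau$. Call $(l,i)$ *exceptional* if $|d_{l,i}|>\eta$.

For $j<j_0$, let $T_l$ be the fraction of coordinates of $\sqrt nV_l(\xi_l^j-\xi_l^{j+1})$ whose absolute value exceeds $\tau$. Given $\mathcal F_{l-1}$, each coordinate does so independently, with probability at most $2e^{-2\lambda_j}$, where $\lambda_j=\Lambda L/4^j\ge\Lambda$. Apply (U) with $\lambda=\lambda_j$ and $\psi=2/L$. The sum of $T_l$ is at most $C4^j/L$ on each level-$j$ piece, and hence at most $Cm2^j/L$ on $B$.

By (9), the remaining vector $\sqrt nV_l(\hat h_{l-1}-\xi_l^0)$ has at most $Cn/L$ such coordinates. Since $j_0+1\le\Lambda$, summing over $j$ shows that there are at most $Cnm/\sqrt L$ exceptional pairs.

We now divide the flipped gates into three classes.

**Exceptional gates.** Apply (U) to
$$T_l=\frac1n\sum_i|a_{l,i}b_{l,i}|\,\mathbf 1\{|a_{l,i}b_{l,i}|>4\Lambda\},$$
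with $\lambda=1/4$ and $\psi=C/L$. This gives $\sum_BT_l\le C\Lambda$. Hence exceptional gates contribute at most $C\Lambda+Cm\Lambda/\sqrt L$.

For the other two classes, write $b_l=z_l\cos\vartheta+b_l^\perp\sin\vartheta$, where $\vartheta\in[0,\pi]$ is the angle between $v$ and $\xi_l$. Given $\mathcal F_{l-1}$, the vectors $a_l,b_l^\perp,z_l$ are independent standard Gaussians.

**Gates with $|z_{l,i}|\le2\eta/\epsilon$.** Here $|b_{l,i}|\le1+|b_{l,i}^\perp|$ for large $L$. Apply (U) on each level-$j_0$ piece to
$$T_l=\frac1n\sum_i|a_{l,i}b_{l,i}|\,\mathbf 1\{|z_{l,i}|\le2\eta/\epsilon\},$$
with $\lambda=1/4$ and $\psi=C\eta/\epsilon$. These gates contribute at most $Cm\eta/\epsilon+C\Lambda(1+m/\sqrt L)$.

**Remaining gates.** These satisfy $|z_{l,i}|\le|e_{l,i}|+\epsilon|z_{l,i}|/2$, and hence $|z_{l,i}|\le(1+\epsilon)|e_{l,i}|$. They form a feasible set for $Q^+$, with values $w_i=-a_{l,i}b_{l,i}^\perp\operatorname{sgn}z_{l,i}$. By Cauchy–Schwarz, the part of $b_l$ along $z_l$ contributes at most $C\delta$ per block. Lemma 3.3(b) and (U), applied on each level-$j_0$ piece, bound the total by
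$$m(\kappa+C\epsilon p+C\delta)+C_\epsilon\Lambda(1+m/\sqrt L).$$

Adding the three contributions to (10) proves the proposition for $m\ge\Lambda$. For $m<\Lambda$, the trivial bound $Cm\le C\sqrt{m\Lambda}$ suffices. ∎

## Appendix D: Multi-layer Residual Blocks

Let $r=\sqrt n$, and keep the one-block notation of Section C.2. Define forward and backward vectors by
$$b^{(1)}=W^{(1)}v,\qquad b^{(j+1)}=W^{(j+1)}D^{(j)}b^{(j)},$$
$$y^{(k)}=g,\qquad a^{(j)}=W^{(j+1)\top}y^{(j+1)},\qquad y^{(j)}=D^{(j)}a^{(j)}.$$

Let $\Pi^{(j)}$ be the projection onto $(x^{(j)})^\perp$. By Gaussian conditioning on an enlarged probability space, on $\mathcal H$ we can write
$$W^{(j)}=\frac{z^{(j)}x^{(j-1)\top}}{|x^{(j-1)}|^2}+\bar W^{(j)}\Pi^{(j-1)}.$$
The $\bar W^{(j)}$ are Gaussian matrices, independent of each other and of the forward pass $(z^{(j)})_j$. Revealing them in increasing order for $b$, and in decreasing order for $a$, gives
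$$b^{(j)}=\beta_jz^{(j)}+\beta_j'\gamma_j,\qquad a^{(j)}=\beta_j''\hat x^{(j)}+|y^{(j+1)}|\,\Pi^{(j)}\gamma_j'.$$
Each of $\gamma_j$ and $\gamma_j'$ is $\mathcal N(0,I/n)$ and independent of the forward pass. All scalar coefficients are bounded on $\mathcal E_l\cap\mathcal H$.

Let $E$ be diagonal with entries in $\{0,\pm1\}$, and suppose $|Ez^{(j)}|\le C\delta$. Then also $|E\hat x^{(j)}|\le C'\delta$, so
$$Eb^{(j)}=\beta_j'E\gamma_j+O(\delta),\qquad Ea^{(j)}=|y^{(j+1)}|\,E\gamma_j'+O\big(\delta(1+|\gamma_j'|)\big).\tag{11}$$

### D.1 Lower Bound with Unchanged Features

Follow Section 3.3.2, with $x=\hat h_{l-1}$ and $g=v=v_{l-1}$. Since $v\perp x$, we have $b^{(1)}=\gamma_1$, and the vectors $z^{(1)},\gamma_1,\gamma_1'$ are independent. Solve (2) at radius $\delta/12$, with
$$z=\sqrt nz^{(1)},\qquad w_i=-n\gamma_{1,i}\gamma_{1,i}'\operatorname{sgn}z_i.$$
Apply (5) to $W^{(1)}$, and let $x'$ be the new first hidden activation. Set
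$$\Delta W^{(2)}=W^{(2)}(x^{(1)}-x')\,x'^\top/|x'|^2.$$
On $\mathcal E_l\cap\mathcal H$, its norm is at most $3(\delta/12)/(1/2-1/12)<\delta$. It restores $z^{(2)}$ exactly, so all later gates and the block output are unchanged.

For $2\le j<k$, the component of $y^{(j)}$ orthogonal to $x^{(j)}$ is
$$|y^{(j+1)}|\,\big(D^{(j)}-\hat x^{(j)}\hat x^{(j)\top}\big)\gamma_j'.$$
On $\mathcal H$, the matrix in parentheses is a projection of rank at least $n/4$. Outside an event of probability $Ce^{-cn}$, we therefore have $|y^{(2)}|\ge4^{-k}$ and $|\gamma_1'|\le2$. By (11), w.h.p. every block satisfies
$$v^\top\widetilde X_lv\ge Y_l+4^{-k}Q_l/n-C\delta.$$
As before, the $Y_l$ are martingale differences with variance at most $1/n$. The $Q_l$ are i.i.d., so $\sum_lQ_l\ge cLnp$ w.h.p. Equation (4) now gives the lower bound $c\alpha Lp-C\ge c'K-C$.

### D.2 Upper Bound

Only Section C.3 needs replacing. By (9), $|\hat h_{l-1}-\xi_l|\le C/\sqrt L\le C\delta$. On $\mathcal E$, each preactivation of the updated block at $\hat h_{l-1}$ is thus within $C\delta$ of the corresponding preactivation of the initial block at $\xi_l$. The updated gates are therefore $D^{(j)}+E^{(j)}$, with $|E^{(j)}z^{(j)}|\le C\delta$.

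Let $R_l$ be the maximum of $g^\top(\widetilde X_l-X_l(\xi_l))v$ over all such gate changes. Expand this difference in the $E^{(j)}$. A term whose highest and lowest indices are $j$ and $j'$ is at most $C|E^{(j)}a^{(j)}|\,|E^{(j')}b^{(j')}|$. By (11), on $\mathcal E_l\cap\mathcal H$,
$$R_l\le C\sum_{j<k}\Big(\max_E|E\gamma_j|^2+\max_E|E\gamma_j'|^2+\delta^2(1+|\gamma_j'|^2)\Big).$$

After multiplication by $n$, each maximum is bounded by a knapsack value at radius $C\delta$. Its Gaussian vector is $\sqrt nz^{(j)}/|x^{(j-1)}|$, and its values are independent $\chi_1^2$ variables. On $\mathcal E_l\setminus\mathcal H$, we have $R_l\le C$. For a small constant $\lambda$, inequality (7) and Hölder's inequality give
$$\mathbb E[\mathbf 1_{\mathcal E_l}e^{\lambda nR_l}\mid\mathcal F_{l-1}]\le e^{Cnp}+Ce^{-cn/2}\le e^{C'np}.$$
Applying (U) on the level-$j_0$ pieces yields $\sum_BR_l\le Cmp+C\Lambda(1+m/\sqrt L)$. Together with (10), this is Proposition 3.4 with $\bar\kappa=Cp$. ∎

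## Appendix E: Proof of Lemma 4.2

In this appendix, all features belong to the initial network. Call an input *regular* if no preactivation $z_{l,i}=(V_lh_{l-1})_i$ vanishes. Batch gradients on regular inputs form the linear span of the parameter gradients of $\langle g,h_L(x)\rangle$, over all $g$ and all regular $x$. Each element of the span needs at most $2n^2L$ examples, and homogeneity lets us take unit inputs.

A direction $(\dot V_l,\dot U_l)_l$ is orthogonal to this span exactly when the induced derivative $\dot h_L$ vanishes at all regular inputs. The *rescalings* $(\Sigma_lV_l,-U_l\Sigma_l)_l$, with $\Sigma_l$ diagonal, have this property. The constraint in the lemma is orthogonality to all rescalings. It therefore suffices to show that every such direction is a rescaling.

**Generic position.** On $\mathcal E$, and for $9\alpha<1$, each block is a piecewise linear homeomorphism with invertible Jacobians. Almost surely, all weight matrices are invertible.

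Also almost surely, no other preactivation vanishes at almost every point of the hyperplane $\{h_{l-1}:z_{l,i}=0\}$. For neurons in blocks up to $l$, this holds because their zero sets lie in finitely many hyperplanes that are independent of row $i$ of $V_l$. For later blocks, it follows from independence and Fubini's theorem.

Across such a point, $\dot h_L$ jumps by $\alpha J_L\cdots J_{l+1}U_le_i\,\dot z_{l,i}$. Hence
$$\dot z_{l,i}=0\quad\text{on a dense subset of }\{z_{l,i}=0\}.\tag{12}$$
For $l=1$, this says that each row of $\dot V_1$ is a multiple of the corresponding row of $V_1$. After subtracting a rescaling, $\dot V_1=0$.

**Induction.** Suppose $l<L$, $\dot V_1=\dots=\dot V_l=0$ and $\dot U_1=\dots=\dot U_{l-1}=0$. Use $z=V_lh_{l-1}$ as the coordinate. Then
$$h_l=V_l^{-1}z+\alpha U_l\phi(z),\qquad \dot h_l=\alpha\dot U_l\phi(z).$$
Fix $i$, and put $f=z_{l+1,i}$ and $\dot f=\dot z_{l+1,i}$. Both are continuous in $z$ and linear on each orthant. By (12), $\dot f$ vanishes wherever $f$ does.

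Consider the $2n$ vectors $\pm e_j$, on which $f$ is almost surely nonzero. If two of them are not antipodal and satisfy $f(\xi)>0>f(\xi')$, then $|f(\xi')|\xi+f(\xi)\xi'$ is a zero of $f$. So $\dot f/f$ takes the same value at $\xi$ and $\xi'$.

The signs of $f(-e_j)$ are independent and uniform, because the law of $V_l$ is invariant under sign changes of its rows. Each sign thus occurs at least three times, except with probability at most $2n^22^{-n}$. A union bound makes this hold for all $l,i$ w.h.p. The pairs above then connect all $2n$ vectors, so $\dot f=\gamma_if$ for some constant $\gamma_i$.

On the negative orthant, $\dot h_l=0$ and $h_l=V_l^{-1}z$. It follows that $\dot V_{l+1}=\Sigma V_{l+1}$, where $\Sigma$ is diagonal with entries $\gamma_i$. Substituting back gives $V_{l+1}\dot U_l\phi(z)\equiv0$, so $\dot U_l=0$. Subtracting a rescaling of block $l+1$ makes $\dot V_{l+1}=0$, which completes the induction step.

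Finally, $0=\dot h_L=\alpha\dot U_L\phi(V_Lh_{L-1})$ forces $\dot U_L=0$. ∎
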